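# Communication-Optimal Distributed Least Squares Without a Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of bits needed to solve a $d$-dimensional least-squares problem to relative error $1+\varepsilon$, when its rows have $L$-bit entries and are split among $s$ machines. At high accuracy, the best known protocol uses $\tilde O(sd(L+\log\kappa)\log(1/\varepsilon)+d^2L)$ bits and gives only an additive guarantee. Two gaps remain: 1) the condition number $\kappa$ can be exponential in $dL$, and 2) the known lower bound does not grow with the accuracy. We close both, showing that for polynomially small $\varepsilon$ and at least logarithmic $L$ the complexity is

$$\tilde\Theta\big(sdL\cdot\min\{d,\log(1/\varepsilon)\}+d^2L\big).$$

Our protocol transmits only residues of the model, and a potential argument guarantees that the server can always decode the replies. Our lower bound holds for randomized protocols with any number of rounds. It shows that word length and accuracy must multiply.

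## 1 INTRODUCTION

In distributed least squares, the rows of a matrix $A\in\mathbb Z^{n\times d}$ and of a vector $b\in\mathbb Z^n$ are spread over $s$ machines. A server must find $\hat x$ with

$$\|A\hat x-b\|\le(1+\varepsilon)\,\mathrm{OPT},\qquad \mathrm{OPT}=\min_x\|Ax-b\|. \tag{1}$$

If entries have $L$ bits, collecting the normal equations costs $\tilde O(sd^2L)$ bits (Vempala et al., 2020). Ghadiri et al. (2024) reduced this to $\tilde O(sdL+d^2L/\varepsilon)$. For constant $\varepsilon$ there is a matching lower bound of $\tilde\Omega(sdL+d^2L)$, whose first term they prove under a restriction on the number of rounds.

High accuracy is less well understood. Here Ghadiri et al. give a protocol using

$$\tilde O\big(sd(L+\log\kappa)\log(1/\varepsilon)+d^2L\big)$$

bits, where $\kappa$ is the condition number of $A$, with an additive error in place of (1). This leaves two obstacles.

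The first is *conditioning*. The bidiagonal matrix with entries $1$ and $-2$ already has $\log\kappa=\Omega(d)$, and on such inputs the bound is no better than collecting the normal equations. The second is *accuracy*. Even when $\log\kappa=O(L)$, the upper and lower bounds differ by a factor of $\log(1/\varepsilon)$. One could hope that a machine pays for its word length only once, and then sends $\tilde O(d)$ bits per digit of the answer. We therefore ask which of these two costs is inherent.

**Contribution.** We show that the first cost can be removed and the second cannot. We give a protocol for **Mo**dular **Re**gression, called MoRe, which achieves (1) on every input with $\tilde O(sdL\log(1/\varepsilon)+d^2L)$ bits. We then prove that every protocol needs

$$\Omega\Big(sdL\cdot\min\Big\{d,\ \frac{\log(1/\varepsilon)}{\log(sdL)}\Big\}\Big)$$

bits, even for the additive guarantee. Together, these results determine the high-accuracy complexity up to logarithmic factors.

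**Overview.** Our starting point is the QuAFL algorithm of Zakerinia et al. (2024) for federated learning. They observe that the norm of a model can be unbounded, so its encoding should not depend on that norm. They use a position-aware quantizer, which the receiver decodes against a nearby key, and they use a potential function to prove that the key is close enough.

The same difficulty produces the $\log\kappa$ term above. In an ill-conditioned problem, the model and its updates can be exponentially larger than their effect on the residual. No machine has a key close to the model, so the quantizer does not apply directly. However, residues can be multiplied by an integer matrix without being decoded. In MoRe, each machine multiplies the residues of the model by its local Hessian, and the server decodes only the sum of the replies. The potential $\|A(x_t-x^*)\|$ keeps this sum close to a known key, however large the model is.

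For the lower bound, we hide each machine's effective Hessian behind a cancellation of $\Theta(L)$ bits. Learning that Hessian even coarsely is then expensive. We show that any accurate protocol can be rewound to learn it: one fresh direction is revealed for every $O(\log(sdL))$ bits of accuracy, while the communication grows by only a constant factor.

**Related Work.** The bit complexity of optimization was introduced by Tsitsiklis and Luo (1987). Korhonen and Alistarh (2021) proved a lower bound of roughly $sd\log(1/\varepsilon)$ for quadratics with real coefficients. Vempala et al. (2020) proved $\Omega(d^2L)$ for linear systems. Li et al. (2023) proved $\Omega(sd^2)$ for regression in a different model, where $A$ is a sum of the machines' matrices. Dereziński et al. (2026) bound the number of matrix-vector products, which does not constrain general protocols. *None of these bounds contains the product of $L$ and $\log(1/\varepsilon)$.*

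Position-aware quantization was developed for optimization by Lu and De Sa (2020) and Davies et al. (2021). Alimisis et al. (2021) combined it with preconditioning, at a cost that depends on $\log\kappa$. Decoding a linear function of residues goes back to Körner and Marton (1979). Our use is closest to its lattice and integer-forcing versions (Krithivasan and Pradhan, 2009; Ordentlich and Erez, 2017).

The closest work is Ghadiri et al. (2024). We take from them the preconditioned Richardson iteration and the sketch based on block leverage scores. They also already discard all but the middle bits inside this iteration. Their window has width about $L+\log\kappa$, and every machine learns the solution. *In MoRe no machine learns the model, and the window has width $O(L+\log nd)$.*

Our lower bound borrows three tools. These are the choice of a lightly loaded link (Phillips et al., 2012), the discrepancy of inner products (Chor and Goldreich, 1988), and the splitting argument from the forking lemma (Pointcheval and Stern, 2000). Ghadiri et al. showed that a single high-precision inner product is hard, and Lemma A.2 is a matrix statement in the same spirit.

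## 2 THE ALGORITHM

### 2.1 System Overview

**Optimization Setting.** Machine $i$ holds integer data $(A_i,b_i)$, with entries of absolute value below $2^L$. Stacking them gives $(A,b)$. We make no assumption on rank or conditioning. We write $H=A^\top A$ and let $x^*$ be any minimizer, so that $Hx^*=A^\top b$.

**System Model.** We use the standard coordinator model. The server has no input and shares a private link with each machine. It starts every exchange, and messages are self-delimiting. Local computation and shared randomness are free. The cost is the worst-case total number of bits sent in both directions. Logarithms are base 2. The notation $\tilde O$ hides powers of $\log(nsdL)$, and of the logarithm of the sketch accuracy when that is a parameter.

### 2.2 Algorithm Description

**Overview.** The server first obtains a spectral approximation of the data, which gives it a starting point and a preconditioner. It then runs Richardson's iteration, rounding the $t$-th iterate to a grid $\gamma_t\mathbb Z^d$ that becomes geometrically finer.

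**Modular Communication.** Fix an integer modulus $q$. For $y\in\gamma\mathbb Z^d$, let $Enc_\gamma(y)=y/\gamma \bmod q$. Given a key $g\in\mathbb R^d$, let $Dec_\gamma(g,m)$ be the unique point of $\gamma\mathbb Z^d$ in the box $g+\gamma[-q/2,q/2)^d$ whose encoding is $m$.

---

**Algorithm 1: MoRe with rate $\eta\in(0,1/4]$.**

*Parameters:* $\alpha=2^Lnd$, $\ q=4\alpha^2$, $\ T=\lceil\log(2/\sqrt\varepsilon)/\log(1/\eta)\rceil$.

**At the server:**

1. Apply Lemma 3.2 to $[A\ \,b]$ with $\delta=\eta/8$, obtaining $\tilde G$. Let $\tilde H$ be its top-left $d\times d$ block.
2. Let $\tilde x$ minimize $(x,-1)^\top\tilde G\,(x,-1)$, and let $\rho^2$ be the minimum. If $\rho=0$, output $\tilde x$.
3. Collect $g=\sum_iA_i^\top b_i$ exactly.
4. Let $\Delta$ be the power of two in $[\rho,2\rho)$, and set $\gamma_t=\Delta\eta^t/\alpha$. Round $\tilde x$ to $x_0\in\gamma_0\mathbb Z^d$.
5. For $t=0,\dots,T-1$:
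   - send $Enc_{\gamma_t}(x_t)$ to all machines, and receive replies $e_1,\dots,e_s$;
   - set $y_t=Dec_{\gamma_t}\big(g,\ \sum_ie_i\bmod q\big)$;
   - round $x_t-\tilde H^+(y_t-g)$ to $x_{t+1}\in\gamma_{t+1}\mathbb Z^d$.
6. Output $x_T$.

**At machine $i$:** on receiving $m$ in step 5, reply with $A_i^\top A_im\bmod q$.

---

**Why Sending Updates Is Not Enough.** An update that changes the residual by $\Delta$ can have length $\Delta\kappa/\|A\|$, while it must be rounded at scale roughly $\Delta/\|A\|$. Writing it down therefore takes about $\log\kappa$ bits per coordinate. MoRe never transmits these leading bits. The machines also keep no state between rounds, and do not need to know the current scale.

## 3 COMMUNICATION ANALYSIS

### 3.1 Analytical Tools

The first lemma is immediate from the definitions.

**Lemma 3.1 (Modular Quantization).** *Let $y\in\gamma\mathbb Z^d$.*

1. *(Linearity) For every integer matrix $B$, $\ Enc_\gamma(By)=B\cdot Enc_\gamma(y)\bmod q$.*
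2. *(Exact decoding) If $\|y-g\|_\infty<q\gamma/2$, then $Dec_\gamma(g,Enc_\gamma(y))=y$.*
3. *(Length) The encoding takes $d\lceil\log q\rceil$ bits.*

The second follows the approach of Ghadiri et al. (2024). We include a short proof in Appendix A.2.

**Lemma 3.2 (Spectral Sketch).** *Let $G=[A\ \,b]^\top[A\ \,b]$ and $\delta\in(0,1/2)$. Using $\tilde O((s+d/\delta^2)dL)$ bits, the server can compute $\tilde G$ such that $(1-\delta)G\preceq\tilde G\preceq(1+\delta)G$ with probability at least $0.99$.*

### 3.2 Main Results

**Theorem 3.3.** *Let $\varepsilon\in(0,1)$. On every input, Algorithm 1 satisfies (1) with probability at least $0.99$. Its cost is*

$$O\Big(sd\,(L+\log nd)\Big\lceil\frac{\log(4/\varepsilon)}{\log(1/\eta)}\Big\rceil\Big)+\tilde O\big((s+d/\eta^2)\,dL\big).$$

*For $\eta=1/4$, this is $\tilde O(sdL\log(4/\varepsilon)+d^2L)$.*

**Theorem 3.4.** *There is an absolute constant $C_0$ with the following property. Let $s\ge3$, $d\ge C_0$, $L\ge C_0\log(sd)$ and $\varepsilon\le(sdL)^{-C_0}$. Suppose that a protocol, on every input with at most $sd$ rows, returns with probability at least $2/3$ a vector satisfying*

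$$\|A\hat x-b\|\le \mathrm{OPT}+\varepsilon\|b\|. \tag{2}$$

*Then its cost is*

$$\Omega\Big(sdL\cdot\min\Big\{d,\ \frac{\log(1/\varepsilon)}{\log(sdL)}\Big\}\Big).$$

**Discussion.** Guarantee (2) follows from (1), and also from the additive guarantee of Ghadiri et al. (2024, Theorem 1.8). The lower bound therefore applies to both problems.

Consider first ill-conditioned inputs. When $\log\kappa=\Theta(dL)$, Theorem 3.3 improves the earlier per-machine cost by a factor of $d$, while strengthening the error from additive to relative.

Next, take machine precision, $\varepsilon=2^{-L}$ with $L\le d$. Each machine must then exchange $\tilde\Theta(dL^2)$ bits on average, where the previous lower bound was $\tilde\Omega(dL)$. At the extreme $\log(1/\varepsilon)\ge d\log(sdL)$, collecting the normal equations is optimal.

Finally, suppose that there are many machines, $s\ge(dL)^2$, and that $L\ge\log n$. With $\eta=s^{-1/4}$, the better of MoRe and the normal equations matches Theorem 3.4 up to a constant factor, apart from a set-up cost of $\tilde O(sdL)$.

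**Corollary 3.5.** *Under the conditions of Theorem 3.4, on inputs with at most $n$ rows where $n\ge sd$, the cost of achieving (1) with probability $0.99$ is*

$$\tilde\Theta\big(sdL\cdot\min\{d,\log(1/\varepsilon)\}+d^2L\big).$$

*Proof.* For the upper bound, run the cheaper of Algorithm 1 and collecting all $A_i^\top A_i$ and $A_i^\top b_i$. Theorem 3.4 gives the first term of the lower bound. For the second, a protocol satisfying (1) solves consistent linear systems exactly. Doing so with probability $0.99$ requires $\Omega(d^2L)$ bits, even with two machines (Vempala et al., 2020, Theorem 3.7). ∎

### 3.3 Overview of the Analysis

Complete proofs appear in the Appendix. The upper bound rests on the potential $\Phi_t=\|A(x_t-x^*)\|$, which controls both convergence and decoding.

**Lemma 3.6.** *Suppose that the sketch succeeds and $\rho>0$. Then $\Phi_t\le\Delta\eta^t$ for all $t\le T$, and $y_t=Hx_t$ for all $t<T$.*

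**Hidden Hessians.** In the hard instance, one machine confines the solution to the neighborhood of a random subspace. The long rows of the other machines are almost orthogonal to this subspace. Their effective Hessians are thus determined by the low-order digits of a matrix product. A Fourier argument shows that estimating such a Hessian in $k$ independent directions costs $\Omega(kdL)$ bits, where $k$ is of the order of the minimum in Theorem 3.4 (Lemmas A.2 and A.3).

**Forks.** Fix two lightly loaded machines. At each time, each of them leaves the solution uncertain from some scale onwards. Suppose that the second machine leaves a scale uncertain, and the first machine later resolves that scale and the next one. We call this a *fork*. Resampling the second machine's input and replaying that part of the protocol reveals the first machine's Hessian in a fresh direction.

**Final argument.** If one machine is ever two scales ahead of the other, there is a fork of zero duration, which can be replayed $k$ times. Otherwise the machines advance together, and there are $k$ forks in disjoint time intervals (Lemma A.4). In both cases, all replays together are no longer than the original run. They reveal $k$ directions (Lemma A.5), so the two links must carry $\Omega(kdL)$ bits.

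## 4 CONCLUSION AND LIMITATIONS

We have determined the communication complexity of high-accuracy least squares in the coordinator model, up to logarithmic factors. The condition number plays no role, while word length and accuracy multiply until the cost of the normal equations is reached.

Our results have several limitations. MoRe delivers the solution only to the server, which still computes with long numbers. The lower bound needs a logarithmic word length and polynomially small $\varepsilon$, and its constants are very large. It also charges every link separately, so it does not apply to the blackboard model. It would be interesting to know whether modular communication can remove the condition number from distributed linear programming, where the slacks lie at many different scales.

---

## A THE COMPLETE ANALYSIS

### A.1 Overview and Notation

Sections A.2 and A.3 prove the upper bound. Sections A.4 to A.7 prove the lower bound, with their own notation. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{sv}_r$ for the $r$-th largest singular value.

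We use the matrix Chernoff bound in the following form (Tropp, 2012). Consider independent positive semidefinite $p\times p$ matrices of norm at most $u$, whose expected sum has eigenvalues in $[\mu_-,\mu_+]$. For $\delta\le1$, their sum has eigenvalues in $[(1-\delta)\mu_-,(1+\delta)\mu_+]$, except with probability $2p\exp(-\delta^2\mu_-/3u)$.

### A.2 The Spectral Sketch

*Proof of Lemma 3.2.* Let $M_i=[A_i\ \,b_i]$ and $\tau_i=\mathrm{tr}(M_iG^+M_i^\top)$. Set $\lambda=C\log(nsd/\delta)$ for a large constant $C$, and $\beta=\delta^2/\lambda^2$.

In a *sketch with sizes* $m_i\ge\lambda$, machine $i$ sends $m_i$ vectors $M_i^\top\xi$, for independent uniform sign vectors $\xi$. Each vector costs $O(d(L+\log n))$ bits. The server forms the rows $z=M_i^\top\xi/\sqrt{m_i}$ and the matrix $\hat G=\sum zz^\top$, which has expectation $G$. The *leverage* of a row is $z^\top\hat G^+z$. The leverages sum to at most $d+1$.

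*Large $\tau_i$ is detectable.* Fix a row $z$, and put $y=G^+z$ and $h=z^\top G^+z$. Any other row $z'$, from any machine $j$, is independent of $y$. By Hoeffding's inequality, $(z'^\top y)^2\le\lambda\|M_jy\|^2/m_j$ except with probability $2e^{-\lambda/2}$. Summing gives $y^\top\hat Gy\le h^2+\lambda h$. By Cauchy–Schwarz, the leverage of $z$ is at least $h/(h+\lambda)$.

For a row of machine $i$, we have $\mathbb Eh=\tau_i/m_i$ and $\mathbb Eh^2\le3(\mathbb Eh)^2$. By Paley–Zygmund, $h\ge\tau_i/2m_i$ with probability at least $1/12$. Hence at least $m_i/24$ of its rows satisfy this inequality, except with probability $e^{-\lambda/96}$. Consequently, if $\tau_i\ge\beta m_i$, then machine $i$ has total leverage at least $\beta m_i/96\lambda$.

*Choosing the sizes.* Initially $m_i=\lceil\lambda\rceil$ and all machines are active. In each phase, draw a fresh sketch from all machines. An active machine whose total leverage is below $\beta m_i/96\lambda$ retires and keeps its size. The other active machines double their sizes.

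The machines that double in a phase have total size at most $96\lambda(d+1)/\beta$. There are therefore $O(\log(\lambda d/\beta))$ phases, and the sizes always sum to $\tilde O(s+d/\delta^2)$. By a union bound, with probability at least $0.995$ every machine retires with $\tau_i<\beta m_i$.

*The final sketch.* Draw one more sketch and output $\tilde G=\hat G$. Applying Hoeffding's inequality to each coordinate of $(G^+)^{1/2}z$ gives $h\le\lambda\tau_i/m_i\le\delta^2/\lambda$, except with probability $2(d+1)e^{-\lambda/2}$. With high probability, no row is exceptional.

Since $h\le n$ always, deleting exceptional rows changes the expectation of $(G^+)^{1/2}\hat G(G^+)^{1/2}$ by at most $\delta/10$ in norm. Apply matrix Chernoff, with deviation $\delta/2$, to the truncated sum on the range of $G$. The failure probability is $2(d+1)e^{-\Omega(\lambda)}$, which proves the lemma for large $C$. ∎

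### A.3 Bounding the Potential

*Proof of Lemma 3.6.* We have $\sqrt d\,\|A\|\le\alpha$. Rounding to $\gamma_t\mathbb Z^d$ therefore changes $Ax$ by at most $\alpha\gamma_t/2=\Delta\eta^t/2$.

The sketch preserves every $\|Ax-b\|^2$ within a factor $1\pm\delta$, where $\delta\le1/32$. Hence $\rho^2\in(1\pm\delta)\mathrm{OPT}^2$, and

$$\|A(\tilde x-x^*)\|^2=\|A\tilde x-b\|^2-\mathrm{OPT}^2\le\frac{\rho^2}{1-\delta}-\frac{\rho^2}{1+\delta}\le\frac{\rho^2}4 .$$

This gives $\Phi_0\le\Delta$.

Now assume $\Phi_t\le\Delta\eta^t=\alpha\gamma_t$. By linearity, the replies sum to $Enc_{\gamma_t}(Hx_t)$ modulo $q$. Since $g=Hx^*$,

$$\|Hx_t-g\|_\infty\le\|A\|\,\Phi_t\le\alpha^2\gamma_t<q\gamma_t/2 .$$

Decoding is thus exact, and $y_t=Hx_t$.

Before rounding, the step multiplies $A(x_t-x^*)$ by $I-A\tilde H^+A^\top$. On the range of $A$, this matrix has norm at most $\delta/(1-\delta)\le\eta/2$. Therefore

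$$\Phi_{t+1}\le\tfrac\eta2\,\Phi_t+\tfrac12\Delta\eta^{t+1}\le\Delta\eta^{t+1}.\qquad∎$$

*Proof of Theorem 3.3.* Assume that the sketch succeeds. If $\rho=0$, then $A\tilde x=b$. Otherwise $\Delta^2\le5\,\mathrm{OPT}^2$ and $\eta^{2T}\le\varepsilon/4$, so

$$\|Ax_T-b\|^2=\mathrm{OPT}^2+\Phi_T^2\le(1+\varepsilon)^2\,\mathrm{OPT}^2 .$$

Collecting $g$, and each of the $T$ rounds, costs $O(sd(L+\log nd))$ bits. Lemma 3.2 accounts for the rest. ∎

### A.4 The Hard Instance

**Parameters.** Let $W=sdL$ and $R=W^a$, where $a$ is a large absolute integer. Exponents hidden in expressions such as $W^{O(1)}$ or $W^{O(D)}$ are absolute and *do not depend on $a$*. For a small constant $c_0$, set

$$r=\Big\lfloor c_0\min\Big\{d,\frac{\log(1/\varepsilon)}{\log W}\Big\}\Big\rfloor,\qquad k=32r,\qquad J=3k,\qquad D=400k,$$

$$N=\lfloor d/3\rfloor,\qquad \ell=\lfloor L/6\rfloor,\qquad \sigma=\frac{2^{-\ell}}{4D},\qquad\theta=R^{-D/200}.$$

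We choose $a$ first, then $c_0$, and then $C_0$, so that

$$r\ge1,\qquad 16D^2\le rN,\qquad R^J\le\varepsilon^{-1/2},\qquad R\le2^\ell. \tag{3}$$

In particular, $D+2N\le d$.

**A product that cancels.** Let $M=\lceil rN\log(1/\sigma)\rceil$. Let $\psi$ be the density of the average of $M$ independent uniform variables on $[-1,1]$, and put $\Psi(Z)=\prod_{i,j}\psi(Z_{ij})$.

Let $\mu$ be the distribution on pairs $P\in[-1,1]^{D\times N}$, $Q\in[-1,1]^{N\times D}$ with density proportional to $\Psi(PQ/\sigma)$. Under $\mu$, the entries of $Z=PQ/\sigma$ lie in $[-1,1]$. Thus $S=2^\ell PQ=Z/4D$ has norm at most $1/4$.

**The inputs.** Split machines $2,\dots,s$ into two groups, each of size at least $s/4$. Independently for $g=1,2$, draw $Q_g$ from its marginal under $\mu$. Each machine $i$ in group $g$ independently draws $P_i$ from $\mu(\cdot\mid Q_g)$, and a uniform vector $\beta_i\in[0,1)^D\cap2^{-2\ell}\mathbb Z^D$. We write $S_i=2^\ell P_iQ_g$.

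Let a bar denote rounding to multiples of $2^{-3\ell}$. The unknowns are $x\in\mathbb R^D$ and $u_1,u_2\in\mathbb R^N$, and any remaining columns are zero. The objective is

$$\sum_{g=1,2}\Big(\big\|2^{3\ell}(u_g-\bar Q_gx)\big\|^2+\sum_{i\in\text{group }g}\big\|x+2^\ell\bar P_iu_g-\beta_i\big\|^2\Big). \tag{4}$$

Machine 1 holds the terms containing $\bar Q_g$, and machine $i$ holds the term containing $\bar P_i$. There are at most $sd$ rows. Multiplying them by $2^{2\ell}$ gives integer entries of absolute value at most $2^{5\ell}<2^L$, and does not affect (2). We work with the scaling in (4), in which $\|b\|^2\le sD$.

**Eliminating $u_1$ and $u_2$.** Substitute $u_g=\bar Q_gx+2^{-3\ell}v$. The $g$-th term of (4) becomes $\|v\|^2+\|B_gx+E_gv-\beta^{(g)}\|^2$. Here $B_g$ stacks the matrices $I+2^\ell\bar P_i\bar Q_g$, $\ E_g$ stacks the matrices $2^{-2\ell}\bar P_i$, and $\beta^{(g)}$ stacks the vectors $\beta_i$.

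Minimizing over $v$ leaves $x^\top H_gx-2h_g^\top x$ plus a constant, where

$$H_g=B_g^\top(I+E_gE_g^\top)^{-1}B_g,\qquad h_g=B_g^\top(I+E_gE_g^\top)^{-1}\beta^{(g)} .$$

These depend only on the variables of group $g$. The optimal $x$ is $x^*=(H_1+H_2)^{-1}(h_1+h_2)$. Define two affine subspaces of $\mathbb R^{2D}$:

$$U_1=\{(x,\ H_1x-h_1)\},\qquad U_2=\{(x,\ h_2-H_2x)\}.$$

They meet in a single point $z$, whose first component is $x^*$.

For $0\le j\le J$, divide $[-W^3,W^3)^{2D}$ into half-open *level-$j$ cubes* of side $\delta_j=2W^3R^{-j}$. These partitions are nested.

**Lemma A.1.** *The following hold.*

1. *$\frac14I\preceq H_g\preceq2sI$, and $H_g$ is within $O(s/R)$ in norm of $\sum_{i\in\text{group }g}(I+S_i)^\top(I+S_i)$.*
2. *The point $z$ lies in the level-0 cube.*
3. *At each level, at most $W^{O(D)}$ cubes meet both $U_1$ and $U_2$.*
4. *Conditioned on all variables except one $\beta_i$, each level-1 cube contains $z$ with probability at most $\theta$.*
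5. *If an output satisfies (2), then the point of $U_g$ above its $x$-part is within $\delta_J$ of $z$, for $g=1,2$.*

*Proof.* By (3), both $\|E_g\|$ and $\|2^\ell\bar P_i\bar Q_g-S_i\|$ are at most $2^{-\ell}\le1/R$. Each block of $B_g$ thus has singular values in $[2/3,4/3]$, and item 1 follows.

Item 2 follows from the bounds $\|h_g\|\le2s\sqrt D$, $\ \|x^*\|\le8s\sqrt D$ and $\|H_1x^*-h_1\|\le18s^2\sqrt D$.

For item 3, let $(x_g,y_g)\in U_g$ lie in the same level-$j$ cube for $g=1,2$. Then

$$(H_1+H_2)(x_1-x^*)=(y_1-y_2)+H_2(x_1-x_2).$$

By item 1, the cube is within distance $W^{O(1)}\delta_j$ of $z$.

For item 4, $h_g$ is an affine function of $\beta_i$ whose linear part has least singular value at least $1/2$. The same holds for $x^*$, with $1/8s$ in place of $1/2$. A level-1 cube therefore confines $\beta_i$ to a set of diameter $W^{O(1)}/R$. The grid of $\beta_i$ has spacing at most $1/R$, so this has probability at most $(W^{O(1)}/R)^D\le\theta$.

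For item 5, guarantee (2) bounds the excess value of (4) by $3\varepsilon sD$. Hence the $x$-part of the output is within $\sqrt{6\varepsilon sD}$ of $x^*$. The point above it is within $(1+2s)\sqrt{6\varepsilon sD}$ of $z$, which is at most $\delta_J$ by (3). ∎

### A.5 The Hessians Are Hard to Estimate

Call a two-party protocol *cheap* if it exchanges at most $rN\ell/8$ bits. Let $K=\sqrt R$.

**Lemma A.2.** *Alice holds $P$ and Bob holds $Q$, where $(P,Q)\sim\mu$. After a cheap randomized protocol, Bob outputs $\hat Z$. Then*

$$\Pr\big[\|\hat Z-Z\|_F\le1/K\big]\le K^{-D^2+2rD}\,W^{O(D^2)} .$$

*Proof.* We may fix the coins. Let $\mathbb E_0$ denote expectation over independent uniform $P$ and $Q$. Let $f(P)$ and $f'(Q)$ be any complex functions of modulus at most 1.

*Step 1: oscillation.* We claim that if $\mathrm{sv}_r(\Xi)\ge1$, then

$$\big|\mathbb E_0\,f(P)f'(Q)\,e^{\mathrm i\langle\Xi,PQ\rangle/\sigma}\big|\le9^{DN}\sigma^{rN/2}. \tag{5}$$

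The uniform density on $[-1,1]$ is at most three times the standard Gaussian density. Absorbing the density ratios into $f$ and $f'$, we may take $P$ and $Q$ to be Gaussian, at the price of the factor $9^{DN}$.

If $e_l,e'_l$ are the singular vectors of $\Xi$, then $\langle\Xi,PQ\rangle=\sum_l\mathrm{sv}_l(\Xi)\langle P^\top e_l,Qe'_l\rangle$. Condition on the vectors with $l>r$. What remains are independent standard Gaussians $Y,Y'\in\mathbb R^{rN}$ and a phase $\sum_mt_mY_mY'_m$, with every $t_m\ge1/\sigma$.

By Plancherel's theorem, the corresponding kernel has $L^2$ operator norm $\prod_m(2\pi/t_m)^{1/2}$. The Gaussian density has squared $L^2$ norm $(2\sqrt\pi)^{-rN}$. The product of the two is at most $\sigma^{rN/2}$, proving (5).

*Step 2: normalization.* Fix $Q$. The function $V\mapsto\mathbb E_P\Psi((PQ-V)/\sigma)$, with $P$ uniform, is even. It is log-concave, since marginals of log-concave functions are log-concave (Prékopa, 1973). It is therefore largest at $V=0$. Its integral is $\sigma^{D^2}$, and its support lies in $[-N-1,N+1]^{D\times D}$. Hence

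$$\mathbb E_0\Psi(PQ/\sigma)\ge\big(\sigma/(2N+2)\big)^{D^2}.$$

*Step 3: oscillation under $\mu$.* We have $|\hat\psi(\xi)|\le\min\{1,(M/|\xi|)^M\}$. Thus

$$\frac1{2\pi}\int|\hat\psi|\le M,\qquad \frac1{2\pi}\int_{|\xi|>2M}|\hat\psi|\le2^{-M}.$$

Suppose that $\mathrm{sv}_r(\Xi)\ge\Lambda:=2MD+1$, and expand $\Psi$ by Fourier inversion. A frequency $\Theta$ with all entries in $[-2M,2M]$ has $\mathrm{sv}_r(\Xi+\Theta)\ge1$, so (5) applies to it. Bounding the other frequencies trivially gives

$$\big|\mathbb E_\mu f(P)f'(Q)e^{\mathrm i\langle\Xi,Z\rangle}\big|\le\Big(\frac{(2N+2)M}{\sigma}\Big)^{D^2}\big(9^{DN}\sigma^{rN/2}+D^22^{-M}\big)\le\sigma^{rN/4}. \tag{6}$$

For the last inequality, the first factor is at most $\sigma^{-2D^2}\le\sigma^{-rN/8}$ by (3). Moreover, $2^{-M}\le\sigma^{rN}$. Finally, $9^{DN}+D^2\le\sigma^{-rN/8}$, since $D/r$ is a constant and $1/\sigma\ge R$.

*Step 4: conclusion.* Let $\Xi$ have independent $\mathcal N(0,K^2)$ entries. Since $\mathbb E_\Xi e^{\mathrm i\langle\Xi,V\rangle}=e^{-K^2\|V\|_F^2/2}$, the probability in the lemma is at most

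$$\sqrt e\;\mathbb E_\Xi\big|\mathbb E_\mu e^{\mathrm i\langle\Xi,Z-\hat Z\rangle}\big| .$$

There are at most $\sigma^{-rN/8}$ transcripts. Each is a rectangle on which $\hat Z$ is a function of $Q$. If $\mathrm{sv}_r(\Xi)\ge\Lambda$, then (6) bounds the inner term by $\sigma^{rN/8}\le K^{-D^2}$.

Otherwise, $\Xi$ is within $\Lambda$ in norm of a matrix of rank below $r$. Choose a row basis of maximum volume for that matrix. Its other rows are combinations of the basis with coefficients in $[-1,1]$. So every row of $\Xi$ is within $r\Lambda$ of the span of the corresponding basis rows of $\Xi$.

Fix the index set of the basis, and condition on these rows. At least $(D-r)^2$ independent $\mathcal N(0,K^2)$ coordinates must then lie in $[-r\Lambda,r\Lambda]$. A union bound over index sets gives

$$\Pr[\mathrm{sv}_r(\Xi)<\Lambda]\le2^D(r\Lambda/K)^{(D-r)^2}\le K^{-D^2+2rD}\,W^{O(D^2)}.\qquad∎$$

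Now fix a machine $i$ in group $g$. Let Alice hold $(P_i,\beta_i)$, and let Bob hold all other variables of the instance. We say that Bob *probes* $H_g$ if he outputs $\hat z_1,\dots,\hat z_k\in\mathbb R^{2D}$ for which there are $w_1,\dots,w_k\in\mathbb R^D$ with

$$\|w_l\|\le\sqrt D,\qquad \mathrm{dist}\big(w_l,\ \mathrm{span}(w_1,\dots,w_{l-1})\big)\ge\frac1R,\qquad\|\hat z_l-(w_l,H_gw_l)\|\le\frac{2D}{R^2}. \tag{7}$$

**Lemma A.3.** *After a cheap protocol, Bob probes $H_g$ with probability at most $R^{-kD/40}$.*

*Proof.* Let $p$ be this probability. Given $Q_g$, Bob can sample his other variables himself, and Alice can sample $\beta_i$. We are thus in the setting of Lemma A.2. We describe how Bob estimates $Z=4DS_i$ when (7) holds.

Let $F=[w_1\cdots w_k]$. Its singular values are at most $D$, and their product is at least $R^{-k}$. Therefore $\mathrm{sv}_{k/4}(F)\ge R^{-4/3}D^{-1/3}$.

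Bob knows matrices $\hat F$ and $\hat Y$ within $W^{O(1)}R^{-2}$ of $F$ and $H_gF$. Consequently,

$$\mathrm{sv}_{k/4}(\hat F)\ge R^{-4/3}/2D,\qquad \|H_g\hat F-\hat Y\|\le W^{O(1)}R^{-2}.$$

He therefore knows $H_ge$ within $W^{O(1)}R^{-2/3}$, for each of the top $k/4$ left singular vectors $e$ of $\hat F$. In an orthonormal basis starting with these vectors, this gives at least $kD/8$ entries of $H_g$ on or below the diagonal.

Bob guesses at random the other such entries, and the $D(D-1)/2$ free entries of $S_i-S_i^\top$. There are at most $D^2-kD/8$ guesses, each from an interval of length $O(s)$. All are correct within $1/(W^3K)$ with probability at least $K^{-D^2+kD/8}W^{-O(D^2)}$.

Bob knows the other matrices $S_{i'}$ of the group. By Lemma A.1(1), he now has an estimate of

$$(I+S_i)^\top(I+S_i)-I+(S_i-S_i^\top)=2S_i+S_i^\top S_i ,$$

with Frobenius error at most $1/(8DK)$. On matrices of norm at most $1/4$, the map $S\mapsto2S+S^\top S$ does not decrease Frobenius distances. Choosing the best-fitting $S$ therefore gives $Z$ within $1/K$.

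By Lemma A.2 and $k=32r$,

$$p\le K^{-kD/8+2rD}\,W^{O(D^2)}=R^{-kD/32}\,W^{O(D^2)} .$$

Since $kD=D^2/400$, this is at most $R^{-kD/40}$ for large $a$. ∎

### A.6 Accurate Protocols Contain Many Forks

Take a protocol as in Theorem 3.4, of cost $\mathcal C$, and run it on the hard instance. In each group $g$, let $i_g$ be the machine whose link carries the fewest bits in expectation. Set $c=\lceil80\,\mathcal C/s\rceil$. By Markov's inequality, these two links together carry more than $c$ bits with probability at most $1/10$.

Write $X_g=(P_{i_g},\beta_{i_g})$, and let $\omega$ consist of all other variables and all coins. Given $\omega$, the inputs $X_1$ and $X_2$ are independent, and $U_g$ is a function of $X_g$. We write $z(X_1,X_2)$ for the intersection point, and $C_j$ for the level-$j$ cube containing it.

Let $\Pi_t$ be the first $t$ bits sent on the two links, in order of transmission. It stays constant once the protocol ends. Given $\omega$ and $\Pi_t$, the link and sender of the next bit are determined, and so is its value if the server sends it. Hence $X_1$ and $X_2$ remain independent given $(\omega,\Pi_t)$. Denote their conditional laws by $\nu_{1,t}$ and $\nu_{2,t}$. *Each bit changes at most one of these two laws.*

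For a cube $C$, define

$$p_{1,t}(C)=\nu_{1,t}\{X_1':z(X_1',X_2)\in C\},\qquad p_{2,t}(C)=\nu_{2,t}\{X_2':z(X_1,X_2')\in C\}.$$

A level $j<J$ is *$g$-closed at time $t$* if $p_{g,t}(C_{j+1})>\theta\,p_{g,t}(C_j)$. Otherwise it is *$g$-open*.

A *1-fork* is a triple $(j,t,t')$, with $j\le J-2$ and $0\le t\le t'\le c$, such that

- level $j$ is 2-open at time $t$, and
- levels $j$ and $j+1$ are 1-closed at time $t'$.

Its *duration* is $t'-t$. A 2-fork is defined symmetrically. Call a run *successful* if it satisfies (2) and sends at most $c$ bits on the two links.

**Lemma A.4.** *There is $g\in\{1,2\}$ such that, with probability at least $1/4$, the run is successful and has a list of $k$ $g$-forks of total duration at most $c$. Repetitions in the list are allowed.*

*Proof.* By Lemma A.1(2) and (4), level 0 is both 1-open and 2-open at time 0.

In a successful run, the output is determined by $(\omega,\Pi_c)$. By Lemma A.1(5), $C_J$ is then one of at most $9^D$ cubes determined by $(\omega,\Pi_c,X_2)$. Given these variables, $p_{1,c}$ is the conditional law of $C_J$. So the probability that the run is successful and $p_{1,c}(C_J)\le\theta$ is at most $9^D\theta$. The same holds for $p_{2,c}$.

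If $p_{g,c}(C_J)>\theta$, then every level is $g$-closed at time $c$. Thus, with probability at least $\frac23-\frac1{10}-2\cdot9^D\theta\ge\frac12$, the run is successful and ends with all levels closed for both machines. It suffices to find the required list, for some $g$, in every such run.

Let $\phi_{g,t}$ be the least $g$-open level at time $t$, or $J$ if there is none. If $\phi_{1,t}\ge\phi_{2,t}+2$ at some time, then $(\phi_{2,t},t,t)$ is a 1-fork of duration zero, and we list it $k$ times. The symmetric case gives a 2-fork.

Otherwise $|\phi_{1,t}-\phi_{2,t}|\le1$ at all times. Each bit changes at most one of the two numbers, so their minimum changes by at most 1 per bit. It starts at $0$ and ends at $3k$. Let $t_l$ be the first time it equals $3l$.

For $0\le l<k$, we have $\phi_{2,t_l}\le3l+1$ and $\phi_{1,t_{l+1}}\ge3l+3$. Hence $(\phi_{2,t_l},t_l,t_{l+1})$ is a 1-fork. These durations sum to at most $c$. ∎

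### A.7 Rewinding the Protocol

Assume that Lemma A.4 holds with $g=1$. The case $g=2$ is identical, up to the sign of the second component of $z$. Alice holds $X_1$, and Bob holds $(\omega,X_2)$.

**Lemma A.5.** *There is a protocol with $O(c+k\log(c+2))$ bits after which Bob probes $H_1$ with probability at least $\theta^{3k}$.*

*Proof.* The protocol is as follows.

1. The players simulate the original run up to $\Pi_c$. Alice plays machine $i_1$, and Bob plays everyone else.
2. Bob guesses $C_J$ among its at most $9^D$ candidates, which fixes all the $C_j$. He also guesses $k$ triples $(j,t,t')$ uniformly, and gives up if their total duration exceeds $c$.
3. For the $l$-th triple, Bob samples $X_2'$ from $\nu_{2,t}$, conditioned on its subspace $U_2'$ meeting $C_j$. He tells Alice which prefix of her transcript to keep. They continue from $\Pi_t$ up to time $t'$, with $X_2'$ in place of $X_2$.
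4. Bob computes the function $p'_{1,t'}$ of this new run, which does not require knowing $X_1$. He picks uniformly a level-$(j+2)$ cube $C''\subseteq C_j$ with $p'_{1,t'}(C'')>\theta^2p'_{1,t'}(C_j)$. There are at most $\theta^{-2}$ such cubes. He sets

$$\hat z_l=\big(\mathrm{center}(C'')-\mathrm{center}(C_J)\big)/\delta_j .$$

Bob gives up if any step is undefined. Even with one control bit for each simulated bit, the communication is as claimed. We now bound the success probability.

*Most forks can be reproduced.* Fix a triple $(j,t,t')$ and condition on $(\omega,X_1,\Pi_t)$, so that $X_2$ has law $\nu=\nu_{2,t}$. For a level-$j$ cube $C$, let $v(C)$ be the $\nu$-probability that $U_2'$ meets $C$. Let $\Gamma_C$ be the set of $X_2'$ for which $z(X_1,X_2')\in C$ and the triple is a 1-fork of the run on $(\omega,X_1,X_2')$.

The set $\Gamma_C$ is empty unless $U_1$ meets $C$. By Lemma A.1(3), the sum of $v(C)$ over such cubes is at most $W^{O(D)}$. So, for any $\zeta>0$,

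$$\Pr\big[\text{the triple is a 1-fork and }\nu(\Gamma_{C_j})<\zeta\,v(C_j)\big]\le\zeta\,W^{O(D)} .$$

We will only apply the lemma with $c\le W^2$, and we assume this bound from now on. (For larger $c$, Alice can simply send her rounded input, from which Bob computes $H_1$.) There are then $W^{O(1)}$ triples. For a suitable $\zeta=W^{-O(D)}$, with probability at least $0.99$ every 1-fork of the run satisfies

$$\nu(\Gamma_{C_j})\ge\zeta\,v(C_j). \tag{8}$$

Fix a run satisfying (8) and the conclusion of Lemma A.4. Such runs have probability at least $1/5$. Bob's guesses in step 2 are correct with probability at least $9^{-D}W^{-O(k)}$, and we condition on this.

*Each fork gives a fresh direction.* Suppose that $w_1,\dots,w_{l-1}$ have been obtained, and let $V$ be their span. For the $l$-th fork, write $z'=z(X_1,X_2')$. Both $z'$ and $z$ lie on $U_1$, so

$$z'-z=\delta_j\,(w_l,\ H_1w_l)$$

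for some $w_l$. Every $X_2'\in\Gamma_{C_j}$ satisfies the conditioning in step 3. By (8), the sampled $X_2'$ therefore lies in $\Gamma_{C_j}$ with probability at least $\zeta$. In that case $z'\in C_j$, and $\|w_l\|\le\sqrt D$.

Consider a level-$(j+1)$ cube $C'$ that contains $z'$ for some $X_2'\in\Gamma_{C_j}$. The function $p_{2,t}$ is the same in the new run as in the original one, and level $j$ is 2-open at time $t$ in the new run. Thus

$$p_{2,t}(C')\le\theta\,p_{2,t}(C_j)\le\theta\,v(C_j).$$

Hence, for every $C'$, the sampled input satisfies both $X_2'\in\Gamma_{C_j}$ and $z'\in C'$ with probability at most $\theta$.

The ball of radius $\sqrt D$ in $V$ is covered by $(3\sqrt DR)^k$ balls of radius $1/R$. Since $\|H_1\|\le2s$, the points $z'\in U_1\cap C_j$ with $\mathrm{dist}(w_l,V)<1/R$ lie in at most $R^kW^{O(D)}$ cubes of level $j+1$. Therefore

$$\Pr\big[X_2'\in\Gamma_{C_j},\ \mathrm{dist}(w_l,V)\ge1/R\big]\ \ge\ \zeta-\theta R^kW^{O(D)}\ =\ \zeta-R^{-D/400}W^{O(D)}\ \ge\ \zeta/2 .$$

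On this event, levels $j$ and $j+1$ are 1-closed at time $t'$ of the new run. The level-$(j+2)$ cube containing $z'$ is thus on Bob's list in step 4, and he picks it with probability at least $\theta^2$. Then $\hat z_l$ is within $\sqrt{2D}/R^2$ of $(w_l,H_1w_l)$, as (7) requires.

Multiplying over the $k$ forks, the success probability is at least

$$\tfrac15\cdot9^{-D}\,W^{-O(k)}\,(\zeta\theta^2/2)^k\ \ge\ \theta^{2k}\,W^{-O(kD)}\ \ge\ \theta^{3k},$$

for large $a$. ∎

*Proof of Theorem 3.4.* Suppose that $c\le c_1rdL$ for a small absolute constant $c_1$. Then $c\le W^2$, and the protocol of Lemma A.5 uses $O(c_1rdL+r\log W)$ bits. For small $c_1$ and large $C_0$, this is at most $rN\ell/8$, so the protocol is cheap.

It probes $H_1$ with probability at least $\theta^{3k}=R^{-3kD/200}$. This exceeds $R^{-kD/40}$, contradicting Lemma A.3. Hence $\lceil80\,\mathcal C/s\rceil>c_1rdL$, and

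$$\mathcal C=\Omega(s\,r\,dL)=\Omega\Big(sdL\cdot\min\Big\{d,\ \frac{\log(1/\varepsilon)}{\log(sdL)}\Big\}\Big).\qquad∎$$
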